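\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[left=3.2cm,top=3.2cm,right=3.2cm,bottom=3.2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\vt}{\boldsymbol{\tau}}
\newcommand{\vd}{\boldsymbol{\delta}}
\newcommand{\vo}{\boldsymbol{\omega}}
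\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Optimal Design for the $N$-link Swimmer with a Load:\\ Sharp Scaling Laws for Undulatory Strokes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, how closely a chain of $N$ rigid links that propels a spherical load can approach Lighthill's optimal efficiency when $N$ is large. Both the link lengths and the periodic stroke are optimized. The dynamics is that of Resistive Force Theory, with no expansion in the amplitude. The strokes are undulatory: the links stay within a fixed angle of the swimming axis, larger than Lighthill's angle and smaller than $\pi/2$. In the plane, the least excess cost has order $N^{-2/3}$. Reaching this order requires some links to beat many times per period, since a bounded number of beats costs at least order $N^{-1/2}$. In space, equal links have an excess cost of order $(\log N)/N$, whereas the best designs have order $1/N$. Lengths in the ratios $1:3:5:\cdots$ achieve this rate. The lower bounds cover all link lengths and all undulatory strokes. They are matched by strokes whose wavelength is refined in a cascade near the load.
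\end{abstract}

\section{Introduction}

A micro-swimmer built to deliver a cargo has a limited number of joints and little energy to spend. Its designer must decide where to put the joints and how to move them. The usual model for this question is a chain of rigid links, proposed by Purcell \cite{Purcell} with three links and studied in \cite{ADGZ} with $N$ links. The hydrodynamic forces are computed by Resistive Force Theory (RFT) \cite{GH}. For three links, Giraldi, Martinon and Zoppello \cite{GMZ} found the length ratio that gives the largest displacement at small amplitude, and they suggested efficiency as a further criterion. Other optimizations of this swimmer can be found in \cite{BKS,TH07,WO,BWO}. At the opposite extreme, the most efficient travelling wave on an ideal flagellum makes a constant angle with the swimming direction \cite{Lighthill,PK}. It is a sawtooth in the plane and a helix in space.

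Much less is known between these two cases. Alouges, DeSimone, Giraldi, Or and Wiezel \cite{ADGOW} studied $N$ equal links at small amplitude and found travelling waves, up to edge effects (see \cite{Lauga} for continuous flagella). They treated large amplitudes numerically for $N=3$ and $N=5$, and left the structure of large optimal strokes as an open question. Controllability and optimal control problems in space are considered in \cite{MMSZ}. Finite flagella have been optimized numerically, without a head \cite{SL,GHRS} and with one \cite{TH11}. We know of no result giving the efficiency that is lost by having only $N$ links, or the part of this loss that a good design can recover.

We answer both questions, up to constant factors, for a chain that carries a spherical load. The cost of a stroke is its mean power divided by the square of its mean speed. The \emph{excess cost} of a design is the infimum of the cost minus Lighthill's value. We allow every periodic stroke whose links stay within an angle $a$ of the swimming axis, where $a$ is fixed strictly between Lighthill's angle and $\pi/2$. For large $N$ the excess cost has the following orders.
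\begin{center}
\begin{tabular}{|l|cc|}
\hline
design & plane & space\\
\hline
equal links & $N^{-2/3}$ & $(\log N)/N$\\
lengths $1:3:5:\cdots:2N-1$ & $N^{-2/3}$ & $1/N$\\
infimum over all designs & $N^{-2/3}$ & $1/N$\\
\hline
\end{tabular}
\end{center}
More generally, if the lengths $L_i$ increase regularly away from the load and have sum $1$, the excess cost in space has order $\sum_i L_i/i$. We also show that planar strokes in which each link beats a bounded number of times per period cannot reach the optimal order. In particular, at finite amplitude, the optimal strokes are not simple travelling waves with an envelope.

The exponents have a short heuristic explanation. The load should move in a straight line, so the wave must shrink near it. A wavelength $\lambda$ at distance $s$ from the load then costs $(\lambda/s)^2$ per unit length. Links of length $h$ add a cost $h/\lambda$ in the plane, where the wave has corners, and $(h/\lambda)^2$ in space, where it can be smooth. The first balance, and the idea of branching used to achieve it, come from the work of Kohn and M\"uller on martensitic microstructure \cite{KM}. The second resembles the balance for wrinkles in thin films \cite{BK}. Here the lower bound must also hold when some links are arbitrarily short, and the branched stroke must be performed exactly by rigid links, with no net force or torque.

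Section~\ref{sec:model} describes the swimmer. Section~\ref{sec:strokes} states the optimal control problem and derives the properties of efficient strokes. Section~\ref{sec:design} contains the main theorems and proves the lower bounds. Section~\ref{sec:construction} constructs the strokes that match them.

\section{Modeling}
\label{sec:model}

\textbf{The $N$-link swimmer with a load.} The swimmer moves in $\mathbb R^d$, with $d=2$ or $3$. A \emph{design} is a list $L=(L_1,\dots,L_N)$ of positive lengths with sum $1$. We set $s_0=0$, $s_i=L_1+\dots+L_i$ and $I_i=(s_{i-1},s_i)$. The position $\vr(s,t)$ of the point of arc-length $s\in[0,1]$ is continuous, and $\vt=\partial_s\vr$ equals a unit vector $\vt_i(t)$ on $I_i$. We write $\vv=\partial_t\vr$.

The load is a rigid ball with center $\vq(t)$ and angular velocity $\vo(t)$. The first link is hinged at a point of the ball at distance $\varrho\ge0$ from the center, so that
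\begin{equation}\label{eq:hinge}
\vv(0,t)=\dot\vq+\vo\times(\vr(0,t)-\vq).
\end{equation}
All joints, including this one, are actuated. For $d=2$, angular velocities and torques are normal to the plane of motion. Motions are locally $H^1$ in time.

\medskip\noindent
\textbf{Forces and power.} We take the normal drag coefficient of the links to be $1$ and the tangential one to be $\sigma^2$, with $0<\sigma<1$. In RFT the force per unit length is $-\mR\vv$, where
\[
\mR=\mathbb I-(1-\sigma^2)\,\vt\otimes\vt .
\]
The ball feels the force $-\zeta\dot\vq$ and the torque $-\zeta_r\vo$, with $\zeta,\zeta_r>0$. Without inertia, the equations of motion are
\begin{equation}\label{eq:balance}
\int_0^1\mR\vv\,ds+\zeta\dot\vq=0,\qquad
\int_0^1(\vr-\vq)\times\mR\vv\,ds+\zeta_r\vo=0 .
\end{equation}
The dissipated power is
\[
P=\int_0^1\vv\cdot\mR\vv\,ds+\zeta|\dot\vq|^2+\zeta_r|\vo|^2 .
\]

\section{Optimal strokes}
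\label{sec:strokes}

\textbf{Optimal control problem.} A \emph{stroke} is a solution of \eqref{eq:hinge}--\eqref{eq:balance} whose shape has some period $T$ and whose mean velocity is not zero. For a suitable origin, the configuration at time $t+T$ is then the image of the configuration at time $t$ under
\[
\vX\mapsto\mQ\vX+VT\ve .
\]
Here $\ve$ is a unit vector, $V\neq0$, and $\mQ$ is a rotation that fixes $\ve$. In the plane $\mQ=\mathbb I$. We denote the mean over a period by $\av{\cdot}$ and consider
\[
(OCP)\quad\left\{
\begin{array}{l}
\text{minimize }\ \cC=\av{P}/V^2\ \text{ over all strokes such that}\\[2pt]
\vt_i(t)\cdot\ve\ge\cos a\quad\text{for all $i$ and $t$.}
\end{array}\right.
\]
Strokes that satisfy this constraint are called \emph{admissible}. The period is free, and $V$ may have either sign. The cost $\cC$ is inversely proportional to Lighthill's efficiency, and it is unchanged if time is rescaled or reversed. Minimizing it amounts to maximizing the speed at a given mean power.

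Define
\[
k=\frac{\sigma+\zeta}{1-\sigma},\qquad \nu=\frac{\sigma}{1+\sigma},\qquad V_*=\frac{\nu}{k},\qquad \cC_*=\zeta+k^2 ,
\]
and define Lighthill's angle $\psi\in(0,\pi/2)$ and $c=\cos\psi$ by
\[
c^2=\nu+V_*=\frac{\sigma(1+\zeta)}{(1+\sigma)(\sigma+\zeta)} .
\]
We assume throughout that
\[
\psi<a<\pi/2 .
\]
For the usual value $\sigma^2=1/2$, the angle $\psi$ lies between $40^\circ$ and $50^\circ$ for every load. The letters $C$ and $\kappa$, with or without indices, denote positive constants that depend only on $\sigma,\zeta,\zeta_r,\varrho$ and $a$, unless stated otherwise.

\medskip\noindent
\textbf{Lighthill's bound.} The number $\cC_*$ is the cost of the ideal sawtooth wave of \cite{Lighthill} when the drag of the load is included. For $\zeta=0$ it gives the classical efficiency $\sigma^2/\cC_*=(1-\sigma)^2$. We need an exact formula for the remainder. Set
\[
p=\vt\cdot\ve,\qquad \vm=p\,\vt,\qquad \vd=\vv+\nu\ve-\vm .
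\]

\begin{lemma}\label{lem:identity}
Every stroke satisfies
\begin{equation}\label{eq:identity}
V^2(\cC-\cC_*)+(kV-\nu)^2=\av{\int_0^1\vd\cdot\mR\vd\,ds+\zeta|\dot\vq-V\ve|^2+\zeta_r|\vo|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\vv^*=\vm-\nu\ve$. Since $\mR\vm=\sigma^2\vm$ and $\mR\ve=\ve-(1-\sigma^2)\vm$, we have
\begin{equation}\label{eq:ideal}
\mR\vv^*=\sigma\vm-\nu\ve=\frac{\nu}{1-\sigma}(\sigma\ve-\mR\ve),\qquad \vv^*\cdot\mR\vv^*=\nu^2 .
\end{equation}
Both $\vv\cdot\ve$ and $\dot\vq\cdot\ve$ have mean $V$. The force balance therefore gives $\av{\int\vv\cdot\mR\vv^*\,ds}=\nu kV$. As $\vd=\vv-\vv^*$, the right side of \eqref{eq:identity} equals $\av P-\zeta V^2-2\nu kV+\nu^2$, which is the left side.
\end{proof}

Until the end of Section~\ref{sec:design} we consider an admissible stroke, and we rescale or reverse time so that $V=V_*$. We work in the frame of the wave and write
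\[
\vz=\vr+\nu t\,\ve=x\,\ve+\vy,\qquad \vy\perp\ve .
\]
With $p_0=\cos a$, we then have
\begin{equation}\label{eq:wave}
\partial_s\vz=\vt,\qquad \partial_t\vz=p\,\vt+\vd,\qquad p\ge p_0,\qquad \vz(s,t+T)=\mQ\vz(s,t)+c^2T\ve .
\end{equation}
By \eqref{eq:hinge} and Lemma~\ref{lem:identity},
\begin{equation}\label{eq:D}
D:=\av{\int_0^1|\vd|^2ds+|\partial_t\vz(0,\cdot)-c^2\ve|^2}\le C\,(\cC-\cC_*).
\end{equation}
In particular $\cC\ge\cC_*$. To localize $D$, we introduce
\[
\gamma(s)=\av{|\vd(s,\cdot)|^2}^{1/2},\quad A(s)=\int_0^s\gamma,\qquad
\gamma_i=\Bigl(\frac1{L_i}\int_{I_i}\gamma^2\Bigr)^{1/2},\quad A_i=\sum_{j\le i}L_j\gamma_j .
\]
Thus $A(s_i)\le A_i$ and $\sum_iL_i\gamma_i^2\le D$. On $I_i$ the field $\vd$ is affine in $s$ with slope $\dot\vt_i$, so
\begin{equation}\label{eq:rigid}
\gamma_i^2=\gamma\Bigl(\frac{s_{i-1}+s_i}2\Bigr)^2+\frac{L_i^2}{12}\av{|\dot\vt_i|^2}.
\end{equation}

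\medskip\noindent
\textbf{Lateral excursions.} By \eqref{eq:wave}, an efficient chain almost slides along itself. Each of its points must then follow the track of the load, which is almost straight.

\begin{lemma}\label{lem:lateral}
For every $s$ inside a link and every $\vartheta>0$,
\[
\av{|\vy(s,\cdot+\vartheta)-\vy(s,\cdot)|}\le C\Bigl(A(s)+\vartheta\bigl(\sqrt D+\gamma(s)\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\varphi:\mathbb R\to\ve^\perp$ be smooth, with $\varphi(X+c^2T)=\mQ\varphi(X)$. Then
\[
\partial_s\bigl(\varphi(x)\cdot\partial_t\vy\bigr)-\partial_t\bigl(\varphi(x)\cdot\partial_s\vy\bigr)
=\varphi'(x)\cdot(\partial_sx\,\partial_t\vy-\partial_tx\,\partial_s\vy).
\]
The part $p\vt$ of $\partial_t\vz$ cancels in the last factor, whose norm is therefore at most $|\vd|$. We average in time and integrate from $0$ to $s$ to get
\begin{equation}\label{eq:test}
\bigl|\av{\varphi(x(s,\cdot))\cdot\partial_t\vy(s,\cdot)}\bigr|\le\|\varphi\|_\infty\sqrt D+\operatorname{Lip}(\varphi)\,A(s).
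\end{equation}
By mollification this also holds for Lipschitz $\varphi$.

Now fix $s$ and omit it from the notation. Let $\vu(t)$ be the unit vector along $\vy(t+\vartheta)-\vy(t)$, or $0$ if this vector vanishes. Let $\vg(t)=\vartheta^{-1}\int_{t-\vartheta}^t\vu$. The quantity to be bounded is $\vartheta\av{\vg\cdot\partial_t\vy}$, and
\[
|\vg|\le1,\qquad \operatorname{Lip}(\vg)\le2/\vartheta,\qquad \vg(t+T)=\mQ\vg(t).
\]
Let $G$ be the set of times $t$ such that the mean of $|\vd|$ on every open interval containing $t$ is at most $p_0^2/2$. It is closed and periodic. The Hardy--Littlewood maximal inequality gives $\av{1_{G^c}}\le C\gamma$. If $G$ is empty, then $\gamma\ge1/C$, and the lemma follows from $|\partial_t\vy|\le1+|\vd|$.

Otherwise, since $\partial_tx\ge p_0^2-|\vd|$, we have $x(t')-x(t)\ge p_0^2(t'-t)/2$ for $t<t'$ in $G$. Define $\varphi(x(t))=\vg(t)$ for $t\in G$, and extend $\varphi$ affinely across the gaps of $x(G)$. This function is allowed in \eqref{eq:test}, with $|\varphi|\le1$ and $\operatorname{Lip}(\varphi)\le C/\vartheta$. Finally,
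\[
\av{\vg\cdot\partial_t\vy}\le\av{\varphi(x)\cdot\partial_t\vy}+2\av{1_{G^c}(1+|\vd|)}\le\sqrt D+CA/\vartheta+C\gamma .\qedhere
\]
\end{proof}

Integrating in $s$, we obtain a bound on the lateral amplitude of the stroke:
\begin{equation}\label{eq:Delta}
\Delta:=\sup_{0\le\vartheta\le1}\int_0^1\av{|\vy(s,\cdot+\vartheta)-\vy(s,\cdot)|}ds\le C\sqrt D .
\end{equation}

\medskip\noindent
\textbf{Rotation of the links.} An efficient link has a lateral velocity of order one but a small lateral excursion. It must therefore turn quickly.

\begin{lemma}\label{lem:link}
There are $\kappa_0,\kappa_1>0$ such that, for every $i$,
\begin{equation}\label{eq:turn}
\sqrt D+\gamma_i+\bigl(A_i\av{|\dot\vt_i|}\bigr)^{1/2}\ge\kappa_0 ,
\end{equation}
and, if $\sqrt D\le\kappa_0/2$,
\begin{equation}\label{eq:link}
A_i\gamma_i\ge\kappa_1L_i .
\end{equation}
\end{lemma}

\begin{proof}
We work at the midpoint of $I_i$, where $\gamma\le\gamma_i$ by \eqref{eq:rigid}. From $\av{\partial_tx}=c^2$ we get $\av{p^2}\le c^2+\gamma_i$. The part $\vm^\perp$ of $\vm$ orthogonal to $\ve$ has norm $p\sqrt{1-p^2}\ge p_0(1-p^2)$. Since $|\dot\vm|\le2|\dot\vt_i|$, for every $\vartheta>0$ we have
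\[
p_0(1-c^2-\gamma_i)\le\av{|\vm^\perp|}\le\frac1\vartheta\av{|\vy(\cdot+\vartheta)-\vy|}+\gamma_i+\vartheta\av{|\dot\vt_i|}.
\]
Apply Lemma~\ref{lem:lateral} and take the infimum over $\vartheta$. This gives \eqref{eq:turn}. Next, $\gamma_i^2\le A_i\gamma_i/L_i$, and $\av{|\dot\vt_i|}\le\sqrt{12}\,\gamma_i/L_i$ by \eqref{eq:rigid}. Hence \eqref{eq:turn} implies \eqref{eq:link}.
\end{proof}

\medskip\noindent
\textbf{Reversals in the plane.} In space a link can turn while keeping its angle with $\ve$. In the plane it must pass through the direction $\ve$, where it would have to slide faster than the rest of the chain. The next lemma expresses this obstruction. It allows a small set of values of $s$ on which we know only a Lipschitz bound, and this set will contain the very short links. The proof examines derivatives at extremum points, as in the theory of viscosity solutions \cite{CL}.

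We identify $\ve$ with $(1,0)$. Let $\mathcal K$ be the set of pairs $(\vt,\cos\theta\,\vt)$ with $\vt=(\cos\theta,\sin\theta)$ and $|\theta|\le a$.

\begin{lemma}\label{lem:rigidity}
For every $\varepsilon_0>0$ there is $\varepsilon_1>0$ with the following property. Let $\vz=(x,y):[0,1]^2\to\mathbb R^2$ be continuous and $1$-Lipschitz in $s$. Assume that
\begin{itemize}
\item[(i)] for all $s$ outside a set of measure at most $\varepsilon_1$, and for all $t\in(0,1)$, the pair $(\partial_s\vz,\partial_t\vz)$ exists and lies within $\varepsilon_1$ of $\mathcal K$;
\item[(ii)] $\int_0^1\!\int_0^1|y(s,t)-y(s,0)|\,ds\,dt\le\varepsilon_1$.
\end{itemize}
Then $x(s,1)-x(s,0)\ge1-\varepsilon_0$ for all $s$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $\vz_n$ with $\varepsilon_1=1/n$ and $\vz_n(0,0)=0$. Passing through a nearby line on which (i) holds, we get
\[
|\vz_n(s,t)-\vz_n(s',t')|\le|s-s'|+2|t-t'|+4/n .
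\]
A subsequence therefore converges uniformly to a Lipschitz map $(x,y)$. It satisfies $p_0^2\le\partial_tx\le1$, and $y$ does not depend on $t$. We reach a contradiction by proving that $\partial_tx=1$ almost everywhere.

Let $(s^\circ,t^\circ)$ be an interior point of differentiability, and let $\beta=\partial_tx(s^\circ,t^\circ)$. For $b\in\mathbb R$ and $\varepsilon\ge0$, set $u=x+by$, $u_n=x_n+by_n$ and
\[
Z_b^\varepsilon=\bigl\{\cos\theta+b\sin\theta:\ |\theta|\le a,\ |\cos\theta\,(\cos\theta+b\sin\theta)-\beta|\le3\varepsilon\bigr\}.
\]
We claim that
\begin{equation}\label{eq:hull}
\partial_su(s^\circ,t^\circ)\in\operatorname{conv}Z_b^0 .
\end{equation}
Fix $\varepsilon>0$. For $\rho$ small and then $n$ large, $u_n$ is within $\varepsilon\rho/3$ of the tangent affine function of $u$ on the square of half side $\rho$ centered at $(s^\circ,t^\circ)$. For $|s-s^\circ|\le\rho$ define
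\[
\Phi_n(s)=\max_{|t-t^\circ|\le\rho}\Bigl(u_n(s,t)-\beta(t-t^\circ)-\frac\varepsilon\rho(t-t^\circ)^2\Bigr).
\]
The maximum is reached at an interior time $t^*$, because the penalty equals $\varepsilon\rho$ at the endpoints. The function $\Phi_n$ is $(1+|b|)$-Lipschitz, and its mean slope is within $\varepsilon/3$ of $\partial_su(s^\circ,t^\circ)$.

Suppose that (i) holds at $s$ and that $\Phi_n'(s)$ exists. Then
\[
\Phi_n'(s)=\partial_su_n(s,t^*),\qquad |\partial_tu_n(s,t^*)-\beta|\le2\varepsilon .
\]
So, for large $n$, $\Phi_n'(s)$ is within $(1+|b|)/n$ of $Z_b^\varepsilon$. The other values of $s$ have measure at most $1/n$. Averaging in $s$ and letting $n\to\infty$, we find that $\partial_su(s^\circ,t^\circ)$ is within $\varepsilon/3$ of $\operatorname{conv}Z_b^\varepsilon$. The nonempty compact sets $Z_b^\varepsilon$ decrease to $Z_b^0$ as $\varepsilon\to0$, which proves \eqref{eq:hull}.

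For $b=0$, \eqref{eq:hull} gives $\partial_sx(s^\circ,t^\circ)=\sqrt\beta$. For general $b$, the elements of $Z_b^0$ have the form $\beta/\cos\theta$ with $|b\sin\theta|\le1/p_0$, so they tend to $\beta$ as $|b|\to\infty$. Averaging \eqref{eq:hull} for $b$ and $-b$ and letting $b\to\infty$ gives $\partial_sx(s^\circ,t^\circ)=\beta$. Since $\beta>0$, we conclude that $\beta=1$.
\end{proof}

\begin{proposition}\label{prop:plane}
Let $d=2$. There is $\kappa_2>0$ such that, for every design, every admissible stroke and every integer $1\le n\le N$,
\[
n\Delta+\frac Nn\,D\ge\kappa_2 .
\]
\end{proposition}

\begin{proof}
Choose $\varepsilon_0\in(0,1-c)$ and take $\varepsilon_1$ from Lemma~\ref{lem:rigidity}. Suppose that $n\Delta+ND/n\le\varepsilon^3$, where $\varepsilon\in(0,1)$ will be fixed in terms of $c$, $\varepsilon_0$ and $\varepsilon_1$. Set
\[
h=\varepsilon/N,\qquad \bar\vz(s,t)=\frac1h\int_t^{t+h}\vz(s,t')\,dt' .
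\]
Call $(s,t^\circ)$ \emph{good} if $s$ is inside a link of length at least $h$ and
\[
\int_{t^\circ}^{t^\circ+2/n}\bigl(|\vd|^2+h^2|\partial_t\vt|^2\bigr)(s,t)\,dt\le\varepsilon h .
\]
The links shorter than $h$ have total length at most $\varepsilon$. By \eqref{eq:rigid} and Markov's inequality, the fraction of pairs in $[0,1]\times[0,T]$ that are not good is at most
\[
\varepsilon+\frac{13D\cdot 2/n}{\varepsilon h}\le27\varepsilon .
\]
Let $(s,t^\circ)$ be good and $t\in[t^\circ,t^\circ+1/n]$. On $[t,t+h]$, the oscillation of $\vt(s,\cdot)$ and the mean of $|\vd(s,\cdot)|$ are at most $\sqrt\varepsilon$, by the Cauchy--Schwarz inequality. Hence $(\partial_s\bar\vz,\partial_t\bar\vz)(s,t)$ is within $C\sqrt\varepsilon$ of $\mathcal K$.

Draw $s^\circ\in\{0,1/n,\dots,1-1/n\}$ and $t^\circ\in[0,T]$ independently and uniformly, and consider on $[0,1]^2$ the map
\[
\tilde\vz(s,t)=n\,\bar\vz(s^\circ+s/n,\ t^\circ+t/n).
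\]
The expected measure of the lines that are not good is at most $27\varepsilon$. The expected value of the integral in (ii) is at most $n\Delta\le\varepsilon$. If $\varepsilon$ is small enough, Lemma~\ref{lem:rigidity} therefore applies to $\tilde\vz$ with probability at least $1-\varepsilon_0$. On that event,
\[
X:=\int_0^1\bigl(\tilde\vz(s,1)-\tilde\vz(s,0)\bigr)\cdot\ve\,ds\ge1-\varepsilon_0 .
\]
On the other hand, $X$ has expectation $c^2$. Its negative part has expectation at most $\sqrt D\le\varepsilon$, because $\partial_tx\ge-|\vd|$. Thus $c^2\ge(1-\varepsilon_0)^2-\varepsilon$, which is false for small $\varepsilon$.
\end{proof}

\section{Optimal swimmer design}
\label{sec:design}

The excess cost of a design $L$ in dimension $d$ is
\[
\cE_d(L)=\inf\{\cC-\cC_*:\ \text{admissible strokes in }\mathbb R^d\}.
\]

\noindent
\textbf{Arbitrary designs.} The first theorem makes no assumption on the lengths.

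\begin{theorem}\label{thm:lower}
For every $N$ and every design $L$,
\[
\cE_2(L)\ge\kappa\,N^{-2/3},\qquad
\cE_3(L)\ge\kappa\sum_{i=1}^N\frac{L_i^2}{L_1+\dots+L_i}\ge\frac\kappa N .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:D} it suffices to bound $D$ from below. For $d=2$, take $n=\lceil N^{1/3}\rceil$ in Proposition~\ref{prop:plane} and use \eqref{eq:Delta}. This gives $C(N^{2/3}D)^{1/2}+N^{2/3}D\ge\kappa_2$, hence the first bound.

For $d=3$, note that $1/N\le\sum L_i^2\le\sum L_i^2/s_i\le1$. We may therefore assume $\sqrt D\le\kappa_0/2$. Let $F$ be the primitive, vanishing at $0$, of the function equal to $\gamma_i$ on $I_i$. On the right half of $I_i$ we have $F(s)/s\ge A_i/(2s_i)$. Hardy's inequality $\int_0^1(F/s)^2\le4\int_0^1F'^2$ then yields $\sum L_i(A_i/s_i)^2\le32D$. By \eqref{eq:link} and the Cauchy--Schwarz inequality,
\[
\kappa_1\sum_i\frac{L_i^2}{s_i}\le\sum_iL_i\gamma_i\frac{A_i}{s_i}\le\sqrt{32}\,D .\qedhere
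\]
\end{proof}

\noindent
\textbf{Graded designs.} Let $\Lambda\ge1$. We call a design \emph{$\Lambda$-graded} if
\[
L_1\le L_2\le\dots\le L_N\qquad\text{and}\qquad L_j\le\Lambda L_i\ \text{ whenever } j\le2i .
\]
Equal links are $1$-graded, and the design $L_i=(2i-1)/N^2$ is $3$-graded. Every $\Lambda$-graded design satisfies
\begin{equation}\label{eq:graded}
\frac{iL_i}{2\Lambda}\le s_i\le iL_i .
\end{equation}

\begin{theorem}\label{thm:graded}
There are $C$ and $N_0$, depending also on $\Lambda$, such that every $\Lambda$-graded design with $N\ge N_0$ satisfies
\[
\kappa\,N^{-2/3}\le\cE_2(L)\le C\,N^{-2/3},\qquad
\kappa\sum_{i=1}^N\frac{L_i}i\le\cE_3(L)\le C\sum_{i=1}^N\frac{L_i}i .
\]
\end{theorem}

The lower bounds follow from Theorem~\ref{thm:lower} and \eqref{eq:graded}. The upper bounds are proved in Section~\ref{sec:construction}. Below, $\asymp$ means equality up to constant factors.

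\begin{corollary}\label{cor:design}
For large $N$, the infima over all designs with $N$ links satisfy
\[
\inf_L\cE_2(L)\asymp N^{-2/3},\qquad \inf_L\cE_3(L)\asymp\frac1N .
\]
The design $L_i=(2i-1)/N^2$ achieves both orders. Equal links give $\cE_2\asymp N^{-2/3}$ and $\cE_3\asymp(\log N)/N$. Moreover, every design with $\max L_i\le\Gamma\min L_i$ has $\cE_3\ge\kappa\,\Gamma^{-2}(\log N)/N$.
\end{corollary}

\begin{proof}
The sum $\sum L_i/i$ is at most $2/N$ for $L_i=(2i-1)/N^2$, and has order $(\log N)/N$ for $L_i=1/N$. Under the last hypothesis, $L_i^2/s_i\ge1/(\Gamma^2Ni)$. Now apply Theorems~\ref{thm:lower} and \ref{thm:graded}.
\end{proof}

\noindent
\textbf{Comparison with travelling waves.} For a planar stroke let
\[
B=\max_i\int_0^T|\dot\vt_i|\,dt
\]
be the largest total angle swept by a link in one period. If every link swings back and forth once per period, as in a simple travelling wave with any envelope, then $B\le4a$.

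\begin{theorem}\label{thm:beats}
For every design, every admissible planar stroke satisfies
\[
\cC-\cC_*\ge\frac{\kappa}{\sqrt{N(1+B)}} .
\]
In particular, $\cC-\cC_*\le KN^{-2/3}$ implies $1+B\ge(\kappa/K)^2N^{1/3}$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower} we may assume $1+B\le N$. Let $\gamma_*=\min(\kappa_0/4,\sqrt{\kappa_1/2},1)$. We may also assume $D<\gamma_*^2$. There is then a first index $i$ with $\gamma_i<\gamma_*$, and $A_{i-1}\le D/\gamma_*$. By \eqref{eq:link}, $L_i\gamma_i\le A_i\gamma_i^2/\kappa_1\le A_i/2$, so $A_i\le2D/\gamma_*$.

Now \eqref{eq:turn} gives $A_iB/T\ge\kappa_0^2/4$, hence $T\le CBD$. In the plane $\vy$ is $T$-periodic, and therefore $\Delta\le T(1+\sqrt D)\le CBD$. We conclude by Proposition~\ref{prop:plane} with $n=\lceil\sqrt{N/(1+B)}\,\rceil$.
\end{proof}

\section{Construction of efficient strokes}
\label{sec:construction}

We now prove the upper bounds of Theorem~\ref{thm:graded}. The design is $\Lambda$-graded, and constants may depend on $\Lambda$. Set
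\[
\alpha=\tfrac13\ \ (d=2),\qquad \alpha=\tfrac12\ \ (d=3),\qquad \Sigma=\sum_{i=1}^NL_i\,i^{-2\alpha}.
\]
Since the $L_i$ are nondecreasing, Chebyshev's sum inequality gives
\[
N^{-2\alpha}\le\Sigma\le\frac1N\sum_{i=1}^Ni^{-2\alpha}.
\]
Thus $\Sigma\to0$ as $N\to\infty$, and $\Sigma\le3N^{-2/3}$ in the plane. It suffices to find an admissible stroke with $\cC-\cC_*\le C\Sigma$.

We first prescribe the motion of a continuous filament, then transfer it to the chain, and finally restore the balance \eqref{eq:balance}. We use an orthonormal basis $\ve,\ve_2$ (and $\ve_3$ in space). We denote by $\mS$ the linear map with $\mS\ve=\ve$ and $\mS=-\mathbb I$ on $\ve^\perp$, and we set $h(s)=L_i$ on $I_i$. The construction involves a large even integer $M$, independent of $N$. Constants written $C_0$ do not depend on $M$, while those written $C$ may. We take $N$ large after $M$ is fixed. Note that $h\le2\Lambda/N$ and $s_M\le M/N\le M\Sigma$.

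\subsection{A cascade on a continuous filament}

\textbf{Scales.} Let $\iota$ be the piecewise affine function with $\iota(s_i)=i$. It is increasing and concave, and $\iota(0)=0$. Hence $\lambda(s)=s\,\iota(s)^{-\alpha}$ satisfies $1/2\le s\lambda'/\lambda\le1$. For $j\ge0$ define $\lambda_j$, $\ell_j$ and $n_j$ by
\[
\lambda_j=3^{-j}N^{-\alpha}=\lambda(\ell_j),\qquad n_j=\iota(\ell_j).
\]
Then $\ell_0=1$, $\lambda_j=\ell_jn_j^{-\alpha}$, $3\le\ell_j/\ell_{j+1}\le9$ and $1\le n_j/n_{j+1}\le9$. Splitting $\Sigma=\int_0^1\lceil\iota\rceil^{-2\alpha}ds$ at the points $\ell_j$ shows that
\begin{equation}\label{eq:sum}
\sum_{j:\,n_j\ge1}\ell_j\,n_j^{-2\alpha}\le C\Sigma .
\end{equation}

\noindent
\textbf{Cells.} The cell of level $j$ and number $l\in\mathbb Z$ is the moving interval
\[
[\xi,\xi+\lambda_j),\qquad \xi=l\lambda_j-ct .
\]
It is the union of three cells of level $j+1$, its children. Its \emph{clock} $\mu$ is the number $(\ell_j-\xi)/(\ell_j-\ell_{j+1})$, truncated to $[0,1]$. The cell is \emph{unfinished} if $\xi>\ell_{j+1}$. The children of an unfinished cell are unfinished, and their clocks are still $0$ when the parent finishes. The maximal unfinished cells are called \emph{active}. At each time they partition $(0,\infty)$.

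Let $s\in[s_M,1]$ belong to an active cell of level $j$. Then $s>\ell_{j+1}$. If $j\ge1$ the parent has finished, so $s\le\ell_j+3\lambda_j$; this bound is also true for $j=0$. It forces $\ell_j\ge s_1$, since otherwise $\lambda_j<s_1$ and $s<4s_1\le s_M$. Hence $\lambda_j\le\ell_j$. Using the concavity of $\iota$ and \eqref{eq:graded}, we obtain
\begin{equation}\label{eq:scales}
\ell_j/9\le s\le4\ell_j,\qquad n_j\ge M/4,\qquad h(s)\le C_0\,\ell_j/n_j .
\end{equation}

\noindent
\textbf{Shape of a cell.} Let $F:[0,1]\to[0,1]$ be the continuous zigzag with $F(0)=0$ and slopes $3,-3,3$ on the three thirds of $[0,1]$. For $0\le\mu\le1$ set
\[
f_\mu(v)=\mu F(v/\mu)\ \text{ if } v<\mu,\qquad f_\mu(v)=v\ \text{ if } v\ge\mu .
\]
This family is Lipschitz in $(v,\mu)$ and joins the identity to $F$. Each $f_\mu$ \emph{preserves Lebesgue measure}. On an active cell we put $v=(s-\xi)/\lambda_j$ and define the phase
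\[
\phi=f_\mu(v)\ \text{ if $l$ is even},\qquad \phi=1-f_\mu(v)\ \text{ if $l$ is odd}.
\]
In space, the tangent of the filament is
\[
\vt=\cos\psi\,\ve+\sin\psi\,\bigl(\cos(2\pi\phi)\,\ve_2+\sin(2\pi\phi)\,\ve_3\bigr).
\]
In the plane, fix an odd Lipschitz function $\Theta:\mathbb R\to(-a,a)$ with
\[
\Theta=\psi\ \text{ on }[1,\infty),\qquad \int_0^1\cos\Theta=c .
\]
Such a function exists. Indeed, the linear ramp gives an integral larger than $c$, a profile equal to a constant in $(\psi,a)$ on most of $[0,1]$ gives a smaller one, and we can interpolate. We set
\[
\vt=\cos\theta\,\ve+\sin\theta\,\ve_2,\qquad
\theta=\Theta\Bigl(\frac{\phi-1/2}{\epsilon}\Bigr),
\]
where
\[
\epsilon=(1-\mu)\epsilon_j+\mu\,\epsilon_{j+1},\qquad \epsilon_j=M^{1/3}n_j^{-2/3}.
\]
By \eqref{eq:scales}, $\epsilon\le1/4$ if $M$ is large.

At the point $l\lambda_j-ct$, the phase on either side is $0$ for even $l$ and $1$ for odd $l$, whatever the levels of the two cells. When a cell finishes, its tangent field coincides with that of its three children. So $\vt$ is Lipschitz on $[s_M,1]\times\mathbb R$. Since $f_\mu$ preserves measure, the mean of $\vt$ on each active cell is exactly $c\ve$. We may therefore define, cell by cell,
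\[
\vz(s,t)=c(s+ct)\,\ve+\vw(s,t),\qquad \vw=\lambda_j\int_0^v(\vt-c\ve)\,dv' .
\]
This map is continuous, with $\partial_s\vz=\vt$ and $|\vw|\le2\lambda_j$.

\medskip\noindent
\textbf{Estimates.} In space, $p=c$ and $|\partial_v\vt|+|\partial_\mu\vt|\le C_0$. In the plane, $|\partial_v\vt|+|\partial_\mu\vt|\le C_0/\epsilon_j$ on the corner set $|\phi-1/2|<\epsilon$, which fills a fraction $2\epsilon$ of the cell. Outside this set both derivatives vanish and $p=c$. Since $|\dot\mu|\le2/\ell_j$, in both cases
\[
|\partial_t\vz-c\vt|=\Bigl|\lambda_j\dot\mu\int_0^v\partial_\mu\vt\,dv'\Bigr|\le C_0\,n_j^{-\alpha}.
\]
Write $\nabla=(\partial_s,\partial_t)$. By \eqref{eq:scales}, $h|\nabla\vt|\le C_0n_j^{-1/2}$ in space. In the plane $h|\nabla\vt|\le C_0M^{-1/3}$ on the corner set, and it vanishes elsewhere. Consequently the integral of
\[
\mathcal I=|\partial_t\vz-c\vt|^2+|p-c|^2+h^2|\nabla\vt|^2
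\]
over the part of an active cell lying in $[s_M,1]$ is at most $C\lambda_jn_j^{-2\alpha}$. The active cells of level $j$ that meet $[s_M,1]$ have total length at most $5\ell_j$. By \eqref{eq:sum}, $\int_{s_M}^1\mathcal I\,ds\le C\Sigma$ for almost every $t$.

\medskip\noindent
\textbf{Symmetry.} A time shift by $\lambda_0/c$ reproduces the cells and changes the parity of their numbers. In the plane we set $T_0=\lambda_0/c$, and we obtain
\begin{equation}\label{eq:sym}
\vz(s,t+T_0)=\mS\vz(s,t)+c^2T_0\ve .
\end{equation}
In space, let $T_0\in[1,1+2/c]$ be a multiple of $2\lambda_0/c$. We rotate $\vz(\cdot,t)$ about the axis $\mathbb R\ve$ by the angle $\pi t/T_0$, and keep the same notation. Then \eqref{eq:sym} holds again. The rotation adds $O(\lambda_0)$ to $\partial_t\vz$ and $O(1)$ to $\partial_t\vt$, so the bound on $\int\mathcal I$ is preserved.

\medskip\noindent
\textbf{Junction with the load.} We extend $\vz$ to $[0,s_M]$ so that $\vz(0,t)=c^2t\,\ve$. The mean of $\vt$ on this interval must be
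\[
\vg(t)=c\ve+\vw(s_M,t)/s_M .
\]
We have $|\vg-c\ve|\le C_0M^{-\alpha}$ and $|\dot\vg|\le C/s_M$. Fix $a_1\in(\psi,a)$. Choose a smooth function $\chi:\mathbb R\to[-1,1]$, constant on some interval, with $\chi(u+1)=-\chi(u)$ and $\int_0^1\cos(a_1\chi)<c$. The function $b\mapsto\int_0^1\cos(b\chi)$ equals $1$ at $0$ and has negative derivative on $(0,a_1]$. It therefore has a smooth inverse $b(\cdot)<a_1$ near $c$. On $[0,s_M]$ set
\[
\vt=\mathbf O_{\vg}(\cos\theta\,\ve+\sin\theta\,\ve_2),\qquad \theta=b(|\vg|)\,\chi\Bigl(\frac{2s}{s_M}+\frac t{T_0}\Bigr),
\]
where $\mathbf O_\vg$ is the smallest rotation taking $\ve$ to $\vg/|\vg|$. This field has mean $\vg$, and the resulting curve satisfies \eqref{eq:sym}. Moreover $h|\partial_s\vt|\le C_0/M$ by \eqref{eq:graded}, and $|\partial_t\vt|\le C/s_M$ because $1/T_0\le N\le M/s_M$. Hence $\mathcal I\le C$ on $[0,s_M]$, an interval of length at most $M\Sigma$.

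We now have a unit-speed filament on $[0,1]$, whose tangent may jump only at $s_M$. With $\vw=\vz-c(s+ct)\ve$, it satisfies \eqref{eq:sym} and
\begin{equation}\label{eq:filament}
\vw(0,t)=0,\qquad |\vw|\le C\sqrt\Sigma,\qquad \int_0^1\mathcal I\,ds\le C\Sigma,\qquad h|\partial_s\vt|\le C_0M^{-1/3}.
\end{equation}
For large $M$, the angle between $\vt$ and $\ve$ is at most some $a_2<a$ that does not depend on $M$.

\subsection{From the filament to $N$ rigid links}

Group the links into consecutive pairs, called blocks. If $N$ is odd, the last block has three links, and we keep its last two aligned. Each block $J$ thus consists of two rigid arms, whose lengths $l_1,l_2$ are comparable to $h$ on $J$. Since $M$ is even, $s_M$ is not interior to a block.

We place the ends of each block exactly on the filament. Let $\bar\vt$ be the mean of $\vt$ on $J$, and let $\|\cdot\|_J$ be the root mean square on $J$. Set
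\[
\rho=\sqrt{1-|\bar\vt|^2}=\|\vt-\bar\vt\|_J .
\]
Then $\rho\le C_0M^{-1/3}$. The second expression shows that $\rho$ is Lipschitz in time, even where it vanishes:
\begin{equation}\label{eq:rho}
|\dot\rho|+|\partial_t\bar\vt|\le2\,\|\partial_t\vt\|_J .
\end{equation}
The two arms span a chord of length $|J||\bar\vt|$ when their joint angle $\beta$ satisfies
\[
\sin\frac\beta2=\pm\frac{|J|}{2\sqrt{l_1l_2}}\,\rho .
\]
Identify an oriented plane containing $\bar\vt$ with $\mathbb C$, so that $\bar\vt$ is real and positive. We give the arms the directions
\[
\hat\vt^{(1)}=\frac{|l_1+l_2\exp(\mathrm i\beta)|}{l_1+l_2\exp(\mathrm i\beta)},\qquad \hat\vt^{(2)}=\exp(\mathrm i\beta)\,\hat\vt^{(1)} .
\]
Then $l_1\hat\vt^{(1)}+l_2\hat\vt^{(2)}=|J|\bar\vt$, as required.

The plane and the sign must be chosen so as to preserve \eqref{eq:sym}. For $d=3$ we take the sign $+$ and the plane oriented by $\bar\vt$ and $\cos(\pi t/T_0)\ve_2+\sin(\pi t/T_0)\ve_3$. For $d=2$, each block has a time $t_J$ at which $\rho=0$:
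\begin{itemize}
\item If $J\subset[0,s_M]$, choose a time at which the argument of $\chi$ stays, on $J$, in an interval where $\chi$ is constant. This is possible for large $M$, since $|J|\le C_0s_M/M$.
\item Otherwise, choose a time at which the left end of $J$ is the end of a cell of level $0$. It is then the left end of an active cell, of some level $j$. Since $|J|/\lambda_j\le C_0M^{-2/3}$, the block misses the corner set.
\end{itemize}
By \eqref{eq:sym}, $\rho$ vanishes at all the times $t_J+\mathbb ZT_0$. We change the sign of $\beta$ at these times, so that $\beta$ is Lipschitz and $\beta(t+T_0)=-\beta(t)$.

We obtain a motion $\hat\vz$ of the $N$-link chain which satisfies \eqref{eq:sym}. The directions of the arms are smooth functions of $\bar\vt$, of $\pm\rho$ and of the plane, with uniformly bounded derivatives. By \eqref{eq:rho}, on each block,
\[
|\hat\vt-\vt|\le C_0|J|\,\|\partial_s\vt\|_J,\qquad
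|\partial_t\hat\vz-\partial_t\vz|\le C_0|J|\,\bigl(1+\|\partial_t\vt\|_J\bigr),\qquad
|\hat\vz-\vz|\le2|J| .
\]
We now fix $M$ so large that the angles between the links and $\ve$ are at most $(a_2+a)/2$. Dropping the hats, we deduce from \eqref{eq:filament} that the chain satisfies
\begin{equation}\label{eq:chain}
\vw(0,t)=0,\qquad |\vw|\le C\sqrt\Sigma,\qquad \int_0^1\bigl(|\partial_t\vz-c\vt|^2+|p-c|^2\bigr)ds\le C\Sigma .
\end{equation}

\subsection{Balance of forces and torques}

Set $\vr=\vz-\nu t\ve$ and $\vq=(V_*t-\varrho)\ve$, and let the ball translate without rotating. This trial motion satisfies \eqref{eq:hinge}. By \eqref{eq:chain}, $\vd=\partial_t\vz-p\vt$ is $O(\sqrt\Sigma)$ in $L^2(0,1)$, uniformly in time. We use \eqref{eq:ideal}, the relation $\vt=c\ve+\partial_s\vw$ and the identity $\sigma c^2-\nu=-\zeta V_*$ to write
\[
\mR\vv=-\zeta V_*\ve+\sigma c\,\partial_s\vw+O_{L^2}(\sqrt\Sigma),\qquad \vr-\vq=(\varrho+cs)\ve+\vw .
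\]
After an integration by parts, both left sides of \eqref{eq:balance} are therefore $O(\sqrt\Sigma)$.

We cancel them by adding a rigid velocity field $\vW(t,\vX)=\mathbf U+\boldsymbol\Omega\times(\vX-\vq)$. The resistance matrix acting on $(\mathbf U,\boldsymbol\Omega)$ is symmetric, with quadratic form at least $\zeta|\mathbf U|^2+\zeta_r|\boldsymbol\Omega|^2$. So there is a unique such field, and $|\mathbf U|+|\boldsymbol\Omega|\le C\sqrt\Sigma$. Let $\mathcal G_t$ be the rigid displacement, with linear part $\mQ_t$, defined by
\[
\partial_t\,\mathcal G_t\vX=\mQ_t\vW(t,\vX),\qquad \mathcal G_0=\mathrm{id}.
\]
The image of the trial motion under $\mathcal G_t$ has velocity $\mQ_t(\vv+\vW)$. It solves \eqref{eq:hinge}--\eqref{eq:balance} exactly. Since $T_0\le C$, we have $|\mQ_t-\mathbb I|\le C\sqrt\Sigma$ on $[0,2T_0]$.

It remains to check that this motion is an admissible stroke. Let $\mathcal H_0\vX=\mS\vX+V_*T_0\ve$. By \eqref{eq:sym} and uniqueness, $\vW(t+T_0,\mathcal H_0\vX)=\mS\vW(t,\vX)$. Hence
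\[
\mathcal G_{t+T_0}\mathcal H_0=\mathcal H\,\mathcal G_t,\qquad \mathcal H:=\mathcal G_{T_0}\mathcal H_0 .
\]
In time $2T_0$ the trial configuration, ball included, is translated by $\mathcal H_0^2$. The true configuration is therefore moved by $\mathcal H^2$. The isometry $\mathcal H$ is a glide reflection in the plane and a screw motion in space. The direction $\ve'$ of its axis satisfies $\mQ_{T_0}\mS\ve'=\ve'$, so we may orient it with $|\ve'-\ve|\le C\sqrt\Sigma$. Then $\mathcal H^2$ is a translation or a screw motion along $\ve'$, and the mean velocity along $\ve'$ is $V=V_*+O(\sqrt\Sigma)$.

For large $N$ we have thus obtained a stroke of period $2T_0$, whose links stay within the angle $a$ of $\ve'$. Apply Lemma~\ref{lem:identity} to it, with $\ve'$ in place of $\ve$. On $[0,2T_0]$ all its velocities and directions differ by $O(\sqrt\Sigma)$ from those of the trial motion. The right side of \eqref{eq:identity} is therefore at most $C\Sigma$, and so is $\cC-\cC_*$. This completes the proof of Theorem~\ref{thm:graded}.\qed

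\section{Conclusion}

For undulatory strokes in RFT, an optimally designed $N$-link swimmer with a spherical load exceeds Lighthill's cost by order $N^{-2/3}$ in the plane and $1/N$ in space. In the plane, the choice of lengths can improve on equal links only by a constant factor in the excess cost, but the stroke must contain many beats per period. In space, links of comparable lengths lose a factor $\log N$ in the excess cost, and the ratios $1:3:5:\cdots$ recover it.

We have not determined the optimal constants, nor the exact optimal lengths for a given $N$. The lower bounds use both the presence of the load and the condition $a<\pi/2$, and they make no claim about unloaded or folded chains. It would also be interesting to know how much of the cascade survives when the thickness of the links and their hydrodynamic interactions are taken into account.

\end{document}
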